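# Optimal Exponents for Making Pure Dynamic Programming Incremental

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure dynamic programming algorithm is *incremental* if each of its additions has an input weight as an operand. It is known that making a (min,+) or (max,+) algorithm with $s$ operations incremental can require $s^{\Omega(\log s)}$ operations. We find the constant in this exponent, for algorithms solving 0-1 optimization problems exactly on nonnegative weights. The worst-case cost is $s^{(1+o(1))\log_3 s}$ for minimization, but only $s^{(1/2+o(1))\log_3 s}$ for maximization. Both lower bounds are attained by explicit problems. The second holds even for incremental algorithms that use min and max together.

*Key words:* Dynamic programming, Tropical branching programs, Lower bounds

## 1. Introduction

In a 0-1 optimization problem, $n$ ground elements carry nonnegative real weights, and we seek the smallest or the largest total weight of a set in a fixed family of *feasible solutions*. The family is *homogeneous* if all its sets have the same size.

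A *pure* dynamic programming (DP) algorithm for such a problem is a (min,+) or a (max,+) circuit with fanin-2 gates. Its *size* is the number of its gates and inputs. The algorithm is *incremental* if it never adds two previously computed values: Bellman–Ford is incremental, and Floyd–Warshall is not. Incremental algorithms are modeled by tropical branching programs (BPs), defined in Section 3. We also consider *mixed* BPs, in which min and max may both occur. These can be exponentially smaller even than (min,+) circuits.

Building on a construction of Hrubeš and Yehudayoff [6], Jukna [10] gave problems with circuits of size $s$ whose (min,+) or (max,+) BPs need $s^{c\log_3 s}$ nodes. His proof gives $c\approx 0.011$. Komarath, Pandey and Rahul [13] showed that the monotone arithmetic BP complexity of homomorphisms from a fixed pattern into $K_m$ is $\Theta(m^{\mathrm{pw}+1})$, where pw is the pathwidth of the pattern. For trees on $d$ nodes, this compares about $dm^2$ with at most about $m^{\log_3 d}$, which corresponds to $c\le 1/8$.

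In the other direction, Hyafil's depth reduction [7] gives BPs of size $s^{O(\log s)}$. Quasipolynomial upper and lower bounds are also known for decomposable Boolean circuits versus read-once programs [2, 16]. These results leave the following question open:

- What is the largest possible $c$, and is it the same for minimization and for maximization?

We show that the answer is $1$ for minimization and $1/2$ for maximization.

Both extremal problems are built on one tree. Let $L$ be large, and let $T$ be the complete ternary tree whose leaves have height $1$ and whose root has height $L$. Give the root an extra parent $o$, and replace every edge by a path of length $L$. We call the nodes of the resulting tree $T^*$ *points*. This tree is rooted at $o$ and has depth $L^2$. All its points of depth $t$ have the same number $c_t\in\{0,1,3\}$ of children. We write its edges as $pq$, with $p$ the parent.

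A *word* is an element of $\{0,1,2\}^L$. A *labeling* $r$ gives a word $r(u)$ to every node $u$ of $T$, and $r(o)=0\dots0$. We extend it to all points by rewriting one letter at a time: the $i$-th point on the path from the parent $u'$ down to $u$ gets the first $i$ letters of $r(u)$, followed by the last $L-i$ letters of $r(u')$.

**The family $H$.** For a node $u$ of height $j$, the first $j$ letters of $r(u)$ are *free*. A labeling is *legal* if all letters that are not free are $0$. Every legal $r$ gives the feasible solution consisting of the triples $(pq,r(p),r(q))$, one for each edge $pq$ of $T^*$. The ground elements are all triples arising in this way. The family $H$ of these solutions is homogeneous.

**The family $M$.** Put $g=\lceil\sqrt L\,\rceil$ and $\kappa=2^g$. We define a digraph $G$ with layers $t=0,\dots,L^2$. For every word $w$, each layer has $3L$ *cells* marked with $w$, and each cell consists of $\kappa$ vertices. An arc goes from a vertex of layer $t$ to a vertex of layer $t+1$ whenever their words agree outside position $(t\bmod L)+1$. The ground elements are the arcs.

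A *placement* maps the points of depth $t$ into layer $t$, for all $t$, so that edges go to arcs and siblings go to different cells. The family $M$ has two kinds of sets:

- A *tree* is the arc set of an injective placement.
- A *conflict* is the arc set of two directed paths $y_0\dots y_\ell$ and $y'_0\dots y'_\ell$ with $y_\ell=y'_\ell$. Here $y_0$ and $y'_0$ must lie in different cells, while for $0<i<\ell$ the vertices $y_i$ and $y'_i$ must be distinct and lie in a common cell.

**Theorem 1.**

(a) *The minimization problem on $M$ has a (min,+) circuit of size $s=3^{L+O(\sqrt L)}$, while every (min,+) BP solving it has at least*
$$s^{\log_3 s-O(\sqrt{\log s})}\quad\text{nodes.}$$

(b) *Every 0-1 minimization problem with a (min,+) circuit of size $s$ has a (min,+) BP with at most $s^{\log_3 s+O(1)}$ nodes and edges.*

**Theorem 2.**

(a) *The maximization and the minimization problem on $H$ have, respectively, a (max,+) and a (min,+) circuit of size $s=O(L^23^L)$. Every BP solving either problem, even a mixed one, has at least*
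$$s^{\frac12\log_3 s-O(\log\log s)}\quad\text{nodes.}$$

(b) *Every 0-1 maximization problem with a (max,+) circuit of size $s$ has a (max,+) BP with at most $s^{\frac12\log_3 s+O(1)}$ nodes and edges. The same holds with min in place of max for homogeneous families.*

The separations in [6, 10, 13] use homogeneous families. By Theorem 2(b), no such family can give the bound of Theorem 1(a).

Lemma 1 provides the circuits, Lemmas 5 and 7 the lower bounds, and Lemmas 8 and 9 the two simulations.

## 2. Upper bounds

**Lemma 1.** *Both problems on $H$ have circuits of size $O(L^23^L)$. The minimization problem on $M$ has a circuit of size $3^{L+O(\sqrt L)}$.*

*Proof.* For maximization on $H$, let $F(p,w)=0$ when $p$ is a leaf, and otherwise let
$$F(p,w)=\sum_{q\text{ child of }p}\ \max_{w'}\{x_{pq,w,w'}+F(q,w')\},$$
where the maximum is over ground elements $(pq,w,w')$. On the $i$-th edge of the path down to $u$, choosing $w'$ amounts to choosing the $i$-th letter of $r(u)$. So the choices correspond to legal labelings, and $F(o,0\dots0)$ is the optimum. Minimization is identical.

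We spend $O(1)$ operations per ground element. There are $3^{L-j}$ nodes of height $j$, and each of the $L$ edges on the path down to such a node carries at most $3^{j+2}$ ground elements. The total is $O(L^23^L)$.

For $M$, we first show that the arcs of a non-injective placement $h$ contain a conflict. Take points $p\ne p'$ of least depth with $h(p)=h(p')$. Move upwards from both until their images lie in different cells. This happens at the latest when we reach two siblings. By the choice of depth, the pairs of images passed on the way are distinct, so the two paths form a conflict. As weights are nonnegative, the optimum on $M$ is therefore the minimum over *all* placements (with arcs counted with multiplicity) and all conflicts.

Let $F(y)=0$ in the last layer. For a vertex $y$ of an earlier layer $t$, let
$$F(y)=\min\sum_{i=1}^{c_t}\bigl(x_{yz_i}+F(z_i)\bigr),$$
where $z_1,\dots,z_{c_t}$ range over out-neighbors of $y$ in different cells. The minimum of $F$ on layer $0$ is the least weight of a placement.

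For two vertices of one layer, put $C(y,y')=0$ if they lie in different cells. If they lie in a common cell outside layer $0$ (possibly $y=y'$), put
$$C(y,y')=\min\{x_{zy}+x_{z'y'}+C(z,z')\}.$$
Here $z\neq z'$ range over in-neighbors, and pairs in a common cell of layer $0$ are skipped. Then $C(y,y)$ is the least weight of a conflict ending in $y$.

The graph has $O(L^3\kappa3^L)$ vertices, with in- and out-degrees at most $9L\kappa$. Hence $3^L(L\kappa)^{O(1)}=3^{L+O(\sqrt L)}$ operations suffice. $\square$

## 3. Tropical branching programs

A *mixed BP* is a directed acyclic multigraph with a source and a target, in which every node lies on a source–target path. Each edge is labeled by a variable or a real constant. The source has value $0$, and every other node is either a min node or a max node. Its value is the minimum or the maximum, over the entering edges, of the value of the tail plus the label. The output is the value of the target.

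A *(min,+) BP* has only min nodes, and a *(max,+) BP* only max nodes. An incremental algorithm with $m$ operations gives a BP with $O(m)$ nodes. Conversely, a BP with $m$ edges is an incremental algorithm with $O(m)$ operations.

We may assume that all constants, in programs as well as in circuits, are $0$. Replacing them by $0$ changes the output by an amount bounded independently of the input. The new output and the optimum are both multiplied by $\lambda$ when the input is. Letting $\lambda\to\infty$ shows that they coincide.

**Example.** The minimum spanning tree problem on $K_m$ needs (min,+) circuits of size $2^{\Omega(\sqrt m)}$ [11], but becomes easy once max is allowed [12]. It is even easy for mixed BPs.

Let $d_i$ be the minimum, over all paths from vertex $i$ to $\{1,\dots,i-1\}$, of the largest weight on the path. The optimum is $d_2+\dots+d_m$. Indeed, if the edges of weight at most $\theta$ form $j$ components, then exactly $j-1$ of the $d_i$ exceed $\theta$, and so do exactly $j-1$ weights in an optimal tree. Each $d_i$ has a (min,max) circuit of size $O(m^3)$. Feeding this circuit with $y+x_e$ instead of $x_e$ yields $y+d_i$. So $O(m^4)$ nodes suffice. $\square$

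We identify sets with their characteristic vectors. A path in a BP *reads* the variables on its edges, and *creates* the vector of their multiplicities. The program creates the vectors of its source–target paths. A (min,+) or (max,+) BP outputs the minimum or maximum of $\langle b,x\rangle$ over the created vectors $b$. For such programs we use the following known fact.

**Lemma 2** ([8, 9]; see [10, Lemma 3]). *Let $A\subseteq\{0,1\}^n$ be an antichain, and let $B\subseteq\mathbb N^n$ be finite. The two sets define the same minimization problem if and only if $A\subseteq B$ and every $b\in B$ satisfies $b\ge a$ for some $a\in A$. For maximization, the same holds with $b\le a$. The "only if" parts need only weights from $\{0,1,n+1\}$ and from $\{0,1\}$, respectively.*

Both our families are antichains; for $M$, see the proof of Lemma 7. So for constant-free (min,+) and (max,+) BPs, our lower bounds hold already on these small weights.

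The usual next step is to splice two paths at a common node and to conclude, as in [13], that the node determines many labels. This fails for mixed programs, where a path may create an infeasible vector and do no harm. Instead, we read the labels off the *value* of the node on one generic input.

The *boundary* of a set $R$ of edges of $T^*$ is the set of points incident both with an edge in $R$ and with an edge outside $R$. Let $\Phi$ be any set of maps from the points to a finite set of labels. The *solution* of $\varphi\in\Phi$ is the set of all triples $(pq,\varphi(p),\varphi(q))$.

**Lemma 3.** *Suppose that a mixed BP solves the minimization or the maximization problem on the solutions of $\Phi$. Then there are source–target paths $\pi_\varphi$, for $\varphi\in\Phi$, with the following properties.*

(i) *The path $\pi_\varphi$ reads each triple of $\varphi$ once, and reads no other variable.*

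(ii) *If $\pi_\varphi$ and $\pi_\psi$ pass through a node $v$, then the triples they read before $v$ lie on the same set $R_v$ of edges of $T^*$. Moreover, $\varphi$ and $\psi$ agree on the boundary of $R_v$.*

*Proof.* Let $c(p)$ be the number of children of a point $p$. Call $p$ *inner* if it is neither $o$ nor a leaf. For a set $Z$ of triples, an inner point $p$ and a label $w$, define the *excess*
$$\partial Z(p,w)=\#\{(pq,w,\cdot)\in Z\}-c(p)\cdot\#\{(p'p,\cdot,w)\in Z\},$$
where $q$ ranges over the children of $p$, and $p'$ is its parent. Suppose that $Z$ consists of the triples of $\varphi$ on an edge set $R$. Then
$$\partial Z(p,w)\neq0\iff p\text{ is in the boundary of }R\text{ and }w=\varphi(p).\tag{1}$$

Choose numbers $\alpha_e\in(4,5)$ for the edges of $T^*$, and $\beta_{p,w}\in(0,1)$ for inner points and labels, all linearly independent over $\mathbb Q$. Put $\beta_{p,w}=0$ at the other points, and set
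$$x^*_{pq,w,w'}=\alpha_{pq}+\beta_{p,w}-c(q)\beta_{q,w'}>1.$$
Under $x^*$, the set $Z$ above has weight
$$\sum_{e\in R}\alpha_e+\sum_{p\text{ inner},\,w}\beta_{p,w}\,\partial Z(p,w).\tag{2}$$
In particular, all solutions have the same weight $\sum_e\alpha_e$. By (1) and linear independence, the number (2) determines both $R$ and the values of $\varphi$ on its boundary.

Fix $\varphi$, and let $a$ be its solution. Slightly raising the weights in $a$ (for maximization) or lowering them (for minimization) makes $a$ the unique optimum. It remains so in a neighborhood of the new weighting. By avoiding finitely many hyperplanes, we obtain a sequence of positive weightings $x\to x^*$ such that $a$ is optimal and $\langle b,x\rangle\ne\langle a,x\rangle$ for every created vector $b\ne a$.

For each such $x$, walk back from the target, always along an edge that attains the value of the current node. On the resulting path, the value of every node equals the weight read before it. The vector of the path thus has weight $\langle a,x\rangle$, and so it is $a$. Let $\pi_\varphi$ be a path that occurs for infinitely many members of the sequence. This gives (i).

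Node values are continuous in $x$. So, on input $x^*$, the value of each node $v$ of $\pi_\varphi$ is the weight (2) of the triples read before $v$. That value depends on $v$ alone, which gives (ii). $\square$

## 4. Lower bounds

We start with a refinement of the three-branch argument from graph searching [15]. An edge of $T$ is *split* by $R$ if its path in $T^*$, ends included, contains a boundary point of $R$. Edges of $T$ are *disjoint* if they have no common end.

Put $k=\lceil2\log_2L\rceil+1$. Pairwise disjoint edges $f_2,\dots,f_L$ of $T$ form a *ladder* if there is a leaf-to-root path $u_1,\dots,u_L$ such that each $f_j$ lies in the subtree of $u_j$, with its lower end at most $k$ levels below $u_j$.

**Lemma 4.** *Every ordering of the edges of $T^*$ has an initial segment that splits either $L^2$ pairwise disjoint edges of $T$, or all edges of a ladder.*

*Proof.* Given an initial segment, color a node $u$ of $T$ black if the segment contains the edge of $T^*$ entering $u$, and white otherwise. Every edge of $T$ with differently colored ends is split. Let each leaf *vote* for its own color, and let every other node vote with the majority of its children.

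Take the first segment for which the root votes black. At most one node changed its color in the last step. So the nodes that changed their vote in this step form a leaf-to-root path $u_1,\dots,u_L$. For $j\ge2$, the two children of $u_j$ off this path must vote differently. Hence one of them, $y_j$, votes against the color of $u_j$.

Starting from $y_j$, repeatedly select two children with that same vote. This gives a complete binary tree $B_j$, all of whose leaves are colored differently from $u_j$.

Suppose that for every $j\geq 2$, some node of $B_j$ at most $k$ levels below $u_j$ is colored differently from $u_j$. Then the path from $u_j$ to this node has a split edge $f_j$. The ends of $f_j$ lie in $\{u_j\}\cup B_j$, and these sets are disjoint for different $j$. So we have a ladder.

Otherwise, some $B_j$ has $2^{k-1}\ge L^2$ nodes exactly $k$ levels below $u_j$, all colored like $u_j$. Each of them has a leaf of the other color beneath it. Their subtrees are disjoint, and each contains a split edge. $\square$

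**Lemma 5.** *Every mixed BP solving one of the two problems on $H$ has at least $3^{L^2/2-O(L\log L)}$ nodes.*

*Proof.* Apply Lemma 3 to the set of legal labelings. Each path $\pi_r$ orders the edges of $T^*$. It therefore has a node $v$ such that $R_v$ is as in Lemma 4. Assign $r$ to this node. All labelings assigned to $v$ agree on the boundary of $R_v$.

Consider a split edge whose lower end has height $j$, and a boundary point on its path. Each of the first $j$ letters at this point is a free letter of one of the two ends. Disjoint edges give different free letters. So the labelings assigned to $v$ agree on a fixed set of at least
$$m=\min\Bigl\{L^2,\ \sum_{j=2}^L(j-k)\Bigr\}=L^2/2-O(L\log L)$$
free letters. They form at most a $3^{-m}$ fraction of all legal labelings, and hence there are at least $3^m$ nodes. $\square$

Since $\log_3s=L+O(\log L)$ for the circuit of Lemma 1, Theorem 2(a) follows.

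In the family $M$, all points of one depth share the same subproblems. This is why we can afford $L$ free letters at every node. The price is that a program may now splice two unrelated trees, provided that the result contains a conflict.

We exclude such conflicts by a random bipartition of the vertices, in the spirit of Bollobás' set-pair inequality [3]. The tool is the following elementary relative of the spread lemma of Alweiss, Lovett, Wu and Zhang [1]. A *half* of a $\kappa$-element set is a subset of size $\kappa/2$.

**Lemma 6.** *Let $E\subseteq[\kappa]^m$ have density $\delta$, where $\kappa=2^g$. Let $W_1,\dots,W_m$ be independent uniformly random halves of $[\kappa]$. Then $W_1\times\dots\times W_m$ meets $E$ with probability at least $\delta^{1/g}$.*

*Proof.* Let $q_j$ be the probability that a random half meets $[j]$. We claim that $q_j\ge(j/\kappa)^{1/g}$. For $j>\kappa/2$ we have $q_j=1$. For $1\le j\le\kappa/2$, put $y=\log_2j$. Then $y+1\le g$ and $y+1\le2^{j-1}$, so
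$$(j/\kappa)^{1/g}=\frac{2^{y/g}}2\le\frac{1+y/g}2\le1-\frac1{2(y+1)}\le1-2^{-j}\le q_j.$$

Now use induction on $m$; the case $m=0$ is trivial. Slice $E$ by the first coordinate, and number the slices so that their densities satisfy $\delta_1\ge\dots\ge\delta_\kappa$. Put $\delta_{\kappa+1}=0$ and $\lambda_j=\delta_j^{1/g}-\delta_{j+1}^{1/g}\ge 0$. Applying the induction hypothesis to the slice $\min W_1$, we see that the probability in question is at least
$$\mathbb E\bigl[\delta_{\min W_1}^{1/g}\bigr]=\sum_j\lambda_jq_j\ge\sum_j\lambda_j(j/\kappa)^{1/g}.$$
In the $L^g$ norm for the uniform distribution on $[\kappa]$, the indicator $\mathbf 1_{[j]}$ has norm $(j/\kappa)^{1/g}$. The function $\sum_j\lambda_j\mathbf 1_{[j]}$ takes the values $\delta_i^{1/g}$, and so has norm $\delta^{1/g}$. The triangle inequality finishes the proof. $\square$

**Lemma 7.** *Every (min,+) BP solving the minimization problem on $M$ has at least $3^{L^2-O(L^{3/2})}$ nodes.*

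*Proof.* Let the program have $S$ nodes. We may assume that $S\le3^{L^2}$.

The family $M$ is an antichain, so Lemma 2 applies. Indeed, all trees have the same size. A conflict has a vertex of indegree $2$, which no tree has, and a tree has a vertex of outdegree $3$, which no conflict has. If one conflict lies inside another, then its two paths are final segments of the other two. They start in different cells, so they are the whole paths.

*Step 1: good labelings.* We consider all labelings $r$, not only legal ones. Call $r$ *good* if no word occurs at more than $3L$ points of one depth. We claim that at least half of all labelings are good.

Each depth up to $L$ has a single point. At any greater depth, divide the points into three classes, according to whether their path leads down to a first, second or third child in $T$. For a uniformly random $r$, the words within one class are independent and uniform. So a given word occurs at least $L$ times in a given class with probability at most $\binom{3^L}{L}3^{-L^2}\le1/L!$. The claim follows because $3L^23^L/L!\le1/2$ for large $L$.

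For every good $r$, fix an assignment of *distinct* cells to the points, such that a point $p$ of depth $t$ gets a cell of layer $t$ marked with $r(p)$. A map $\varphi$ from the points to $[\kappa]$ selects one vertex in each of these cells. It thereby gives an injective placement $h_{r,\varphi}$.

*Step 2: one node for each good labeling.* Let $G_r$ consist of all arcs from the cell of $p$ to the cell of $q$, over all edges $pq$ of $T^*$. In $G_r$, all arcs entering a cell come from one cell, so $G_r$ contains no conflict. Siblings must go to different cells, so a tree in $G_r$ uses each assigned cell exactly once. Thus the members of $M$ inside $G_r$ are exactly the trees of the placements $h_{r,\varphi}$.

Delete from the program all edges reading arcs outside $G_r$, and then all nodes that lie on no source–target path. By Lemma 2, what remains solves the minimization problem on these trees. Identify the arcs of $G_r$ with triples $(pq,\varphi(p),\varphi(q))$, and apply Lemma 3 to the set of all maps $\varphi$.

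As in Lemma 5, assign each $\varphi$ to a node of $\pi_\varphi$ given by Lemma 4. Some node $v_r$ receives a set $E_r$ of maps of density at least $1/S$. Let $R(r)$ be the edge set that Lemma 3(ii) attaches to this node.

All maps in $E_r$ agree on the boundary of $R(r)$. If this boundary has $b$ points, then $\kappa^b\le S\le3^{L^2}$, and so $b<L^2$. This rules out the first alternative in Lemma 4. Hence $R(r)$ splits a ladder.

*Step 3: a common bipartition.* Choose a random half of every cell independently, and let $W$ be the union of these halves. Call a good $r$ *aligned* if some $\varphi\in E_r$ satisfies, for all points $p\ne o$,
$$h_{r,\varphi}(p)\in W\iff\text{the edge entering }p\text{ belongs to }R(r).$$
Different points have different cells, and the complement of a random half is a random half. By Lemma 6, each good $r$ is aligned with probability at least $S^{-1/g}$. Fix $W$ so that at least a $\frac12S^{-1/g}$ fraction of all labelings are aligned.

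For an aligned $r$, take a witness $\varphi$. Let $X_r$ and $Y_r$ be the sets of arcs that its path reads before and after $v_r$. Then $X_r\cup Y_r$ is a tree. The arcs of $X_r$ have their heads in $W$, and those of $Y_r$ have their heads outside $W$.

*Step 4: splicing.* Let $r$ and $r'$ be aligned, with $v_r=v_{r'}$. The original program creates both $X_r+Y_{r'}$ and $X_{r'}+Y_r$. Each of these vectors is a set of arcs with distinct heads, and so contains no conflict. By Lemma 2, each contains a tree. Their sizes add up to twice the size of a tree, so both *are* trees.

For a set $Z$ of arcs and a vertex in a layer $0<t<L^2$, define the excess $\partial Z$ as the outdegree in $Z$ minus $c_t$ times the indegree in $Z$. The excess is additive in $Z$ and vanishes on trees. Therefore
$$\partial X_r=-\partial Y_{r'}=\partial X_{r'}.$$
As in (1), $\partial X_r$ is nonzero exactly at the images of the boundary points of $R(r)$. The image of $p$ lies in a cell marked with $r(p)$. So, for aligned $r$, the set of words
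$$\{r(p): p\text{ in the boundary of }R(r)\}$$
depends only on the node $v=v_r$. Call it $Q(v)$. By Step 2, $|Q(v)|<L^2$.

*Step 5: counting.* For every aligned $r$, there are a node $v$, a ladder $f_2,\dots,f_L$, and points $p_j$ on the paths of the $f_j$, such that $r(p_j)\in Q(v)$ for all $j$. The number of possible sequences $p_2,\dots,p_L$ is at most
$$3^{L-1}\bigl(3^{k+1}(L+1)\bigr)^{L-1}=L^{O(L)}.$$
Fix such a sequence. For a uniformly random labeling, the words $r(p_j)$ are uniform. They are also independent, because the edges $f_j$ are disjoint. The union bound over nodes and sequences gives
$$\tfrac12S^{-1/g}\le S\cdot L^{O(L)}\cdot\bigl(L^2/3^L\bigr)^{L-1}.$$
Since $S^{1/g}\le3^{L^{3/2}}$, we obtain $S\ge3^{L^2-O(L^{3/2})}$. $\square$

Since $\log_3s=L+O(\sqrt L)$ for the circuit of Lemma 1, Theorem 1(a) follows.

## 5. Optimality of the lower bounds

We always discard the nodes of a circuit that have no path to the output. A *parse tree* is obtained by unfolding the circuit from the output, keeping one input of each min or max gate and both inputs of each addition gate. It creates the vector of multiplicities of the variables at its leaves. The circuit optimizes over the vectors so created.

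Our first simulation uses the flow description of dynamic programs [14]. Its states are signed multisets of gates; unsigned multisets play a similar role in [5].

**Lemma 8.** *If a 0-1 minimization problem has a (min,+) circuit of size $s$, then it has a (min,+) BP with $s^{\log_3s+O(1)}$ nodes and edges.*

*Proof.* We need a classical bound on the cutwidth of trees (cf. [4]), and recall its proof. Let a tree have maximum degree at most $3$, with $b$ nodes of degree $3$. Then its nodes can be ordered so that at most $\gamma(b)$ edges leave any initial segment, where $\gamma(0)=1$ and $\gamma(b)=1+\gamma(\lfloor b/3\rfloor)$. Note that $\gamma(b)\le\log_3b+2$ for $b\ge1$.

The case $b=0$ is a path. For $b\ge1$, give weight $1$ to the nodes of degree $3$, and weight $0$ to the others. Take a node whose removal leaves components of weight at most $b/2$. At most two of these weigh more than $b/3$. Walk into each such component, and continue as long as some branch ahead weighs more than $b/3$. There is at most one such branch. Prolong the resulting path to leaves at both ends.

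Now every node of the path carries at most one outside component, and that component has weight at most $b/3$. Order each path node together with its component recursively; the path node is a leaf there. Concatenate these blocks along the path. An initial segment cuts edges of at most one block, and at most one edge of the path. This proves the bound.

Return to the circuit. Let $A$ be the antichain of minimal feasible solutions, and let $B$ be the created set. The identities $\min(0,y)=0$ and $0+y=y$ remove all constants, unless the problem is trivial. By Lemma 2, every $a\in A$ has a parse tree. Its leaves carry distinct variables, so it has at most $s$ leaves and at most $s^2$ nodes.

Let $e_v$ be the unit vector of the circuit node $v$. The *rules* for $v$ are the following vectors:

- $e_v-e_u$, if $v$ is a min gate and $u$ is one of its inputs;
- $e_v-e_u-e_{u'}$, if $v=u+u'$;
- $e_v$, if $v$ is a variable.

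The rules at the nodes of a parse tree sum to $e_{\rm out}$. Conversely, every multiset of rules with this sum comes from a parse tree. To see this, process the circuit nodes in topological order, starting at the output. When $v$ is reached, the number of rules for $v$ equals the number of unexpanded occurrences of $v$, and we expand each occurrence by one of these rules.

The program has a target and nodes $(i,y)$, where $0\le i\le s^2$ and $y$ is an integer vector with $\|y\|_1\le\log_3s+3$. The source is $(0,0)$. For each rule $\rho$, draw an edge from $(i,y)$ to $(i+1,y+\rho)$ if both nodes exist. This edge reads the variable $v$ if $\rho=e_v$, and has label $0$ otherwise. Join every node $(i,e_{\rm out})$ to the target by an edge with label $0$, and delete useless nodes.

By the converse above, the program creates only vectors of $B$. To create $a\in A$, apply the rules of its parse tree in the order constructed earlier. Each partial sum has one term $\pm e_v$ per cut edge, and possibly the term $e_{\rm out}$. So its norm is at most $\log_3s+3$. By Lemma 2, the program solves the problem.

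Apart from the target, there are at most $(s^2+1)(2s+1)^{\log_3s+3}$ nodes, each of outdegree $O(s)$. $\square$

For the second simulation, we copy the smaller input of each addition gate, as Beame and Liew [2] do for conjunctions. This alone would divide the size by $2$ at each level of the recursion. We divide it by $3$ by also running the program backwards.

**Lemma 9.** *Suppose that a 0-1 maximization problem has a (max,+) circuit of size $s$, or that a homogeneous 0-1 minimization problem has a (min,+) circuit of size $s$. Then the problem has a BP of the same type with $s^{\frac12\log_3s+O(1)}$ nodes and edges.*

*Proof.* We first arrange that only 0-1 vectors are created. For maximization this is automatic, because the optimum on a unit vector is at most $1$. For minimization, evaluate the circuit on the all-$1$ input, and delete at every min gate an input that does not attain the minimum. Exactly the created vectors with the least sum of entries survive. By Lemma 2 and homogeneity, these are the feasible solutions. From now on, min and max gates may have fanin $1$.

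Replace each node with no variable below it by $0$, using a separate constant input for every use. This at most doubles the size. The circuit is now *decomposable*: the subcircuits at the two inputs of an addition gate have no common node. Otherwise they would share a variable, and some created vector would have an entry of at least $2$.

Let $N(s)\ge1$ be the least number of edges that suffices for a BP to create the same set as any given decomposable circuit of size at most $s$. Put $N(0)=1$. We claim that
$$N(s)\le6s\cdot N(\lfloor s/3\rfloor).\tag{3}$$

Let $\sigma(v)$ be the size of the subcircuit at $v$. Call a gate $v=u+u'$ *fat* if both $\sigma(u)$ and $\sigma(u')$ exceed $s/3$. Then $\sigma(v)>2s/3+1$, while $\sigma(u),\sigma(u')<2s/3$. So the subcircuits at $u$ and $u'$ have no fat gates.

The *context* of a fat gate $v$ is the following circuit. Replace $v$ by $0$. At every min or max gate above $v$, keep only those inputs whose subcircuits contain $v$. The context is decomposable. It creates the vectors of the parse trees containing $v$, with the subtree at $v$ removed. At an addition gate above $v$, the input not containing $v$ shares no node with the subcircuit at $v$. Hence the context has size at most $s-\sigma(v)+1<s/3$.

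Build a graph $D$ with a source and with a node $[v]$ for every circuit node $v$, as follows.

- For an input $v$, draw an edge with its label from the source to $[v]$.
- For a min or max gate $v$, draw an edge with label $0$ from $[u]$ to $[v]$ for each input $u$.
- For a gate $v=u+u'$ that is not fat, say with $\sigma(u')\le s/3$, insert from $[u]$ to $[v]$ a program for the subcircuit at $u'$.

By induction on $v$, the paths from the source to $[v]$ create exactly the vectors of those parse trees at $v$ that have no fat gate.

Let $D'$ be a copy of $D$ with all edges reversed, and let its former source be the target. Join $[\mathrm{out}]$ in $D$ to the target by an edge with label $0$. This accounts for the parse trees without fat gates. For each fat gate $v=u+u'$, insert a program for the context of $v$ from $[u]$ in $D$ to $[u']$ in $D'$. The source–target paths through this insertion create exactly the vectors of the parse trees containing $v$.

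After deleting useless nodes, we have a BP creating the same set as the circuit. With $N'=N(\lfloor s/3\rfloor)$, each of $D$ and $D'$ has at most $2sN'$ edges, and at most $sN'+1$ further edges connect them. This proves (3). Consequently,
$$N(s)\le\prod_{0\le j\le\log_3s}\frac{6s}{3^j}=s^{\frac12\log_3s+O(1)}.\qquad\square$$

We have proved Lemma 7 only for (min,+) programs, and do not know whether it extends to mixed ones. We also leave open whether a superpolynomial lower bound survives when mixed programs may subtract variables as well as add them.
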